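# Sets of exponential rates of a neural network minimizing a positive definite quadratic form with general constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the distance-penalty neural network of Qin, Liu, Xue and Wang for a strictly convex quadratic objective whose unconstrained minimizer lies in the compact convex constraint set. Every state that does not stop in finite time has an exact exponential rate, and a subanalytic constraint allows only finitely many rates. For general constraints we determine, up to translation and in each dimension $n\ge3$, which nonempty compact sets occur as the set of all rates.

For $n=3$ they are the null sets whose gap lengths have summable square roots. For $n=4$ they are the sets that carry a majorizing measure, a condition known from the theory of orthogonal series. For $n\ge5$ there is no restriction. The same classification, with no translation, holds for the eigenvalues of symmetric matrices on convex cones. The case $n=4$ rests on a characterization of the critical value sets of planar $C^{1,1}$ functions that are constant outside a bounded set. We also show that the least dimension in which the rates fill $[1,\kappa]$ is of order $1+\log\kappa$.

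*Keywords:* Neurodynamic optimization, exponential convergence rate, cone-constrained eigenvalue, critical value, majorizing measure.

## 1. Introduction

We study the quadratic program

$$\begin{array}{ll}\text{minimize}& f(x)=\tfrac12x^TQx\\ \text{subject to}& x\in\Omega\end{array}\tag{1}$$

where $Q$ is a symmetric positive definite $n\times n$ matrix and $\Omega\subset\mathbb R^n$ is a compact convex set containing the origin. After a change of origin, this is the general strictly convex quadratic program over a compact convex set that contains the unconstrained minimizer.

Qin et al. (2016) solve convex programs with a recurrent neural network. For (1), with unit time constant and a fixed penalty parameter $\lambda>0$, it reads

$$\dot x(t)\in-Qx(t)-\lambda\,\partial d_\Omega(x(t)),\tag{2}$$

where $d_\Omega$ is the distance to $\Omega$. They prove convergence for general convex constraints. For subanalytic data with Łojasiewicz exponent $1/2$ they obtain an upper bound $ke^{-k't}$, without identifying the best $k'$. In the spirit of Forti et al. (2006), they then study the exponent for polyhedra and balls. All three of their numerical examples are of type (1).

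We ask how far this description can be sharpened when $\Omega$ is general. The *rate* of a state that never vanishes is

$$\mu=\lim_{t\to\infty}-\frac1t\log\|x(t)\|.\tag{3}$$

We show that this limit always exists. The *rate set* $\mathcal R(Q,\Omega)$ consists of the rates obtained from all initial points. Our main result, Theorem 4.1, says that a nonempty compact set $E\subset\mathbb R$ has a translate that is a rate set in $\mathbb R^n$ exactly in the following cases.

| Dimension | Condition on $E$ |
|---|---|
| $n=3$ | $E$ is Lebesgue null, and the square roots of its gap lengths have a finite sum |
| $n=4$ | some Borel probability measure $\nu$ on $E$ satisfies (4) below |
| $n\ge5$ | none |

The condition in dimension four is

$$\sup_{\mu\in E}\int_0^1\frac{dr}{\sqrt{\nu([\mu-r^2,\mu+r^2])}}<\infty.\tag{4}$$

In particular, the rates of a single network can fill an interval in $\mathbb R^5$, but not in $\mathbb R^4$.

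For analytic gradient flows, exponential rates are eigenvalues of the Hessian (see Choi & Hung (2024)). For homogeneous convex energies, Bungert & Burger (2020) relate decay rates to nonlinear eigenvalues through a monotone Rayleigh quotient, and we adapt that argument. Here the relevant eigenvalues are those of $Q$ on a convex cone. A polyhedral cone gives finitely many (Seeger (1999)), and nonpolyhedral cones were studied by Seeger & Torki (2003). The closest earlier example we know is the uncountable, Cantor-like spectrum of Iusem & Seeger (2007). Theorem 4.1 describes all possible spectra of symmetric matrices for $n\ge3$.

We reduce the problem to critical values of $C^{1,1}$ functions of $n-2$ variables. In one variable, the gap condition is the one found by Bates & Norton (1996) for smooth functions and by Rataj & Zajíček (2020) for planar distance functions. In three or more variables our construction is of the type begun by Whitney (1935). Ferry (1976) found a similar dimension threshold for distance functions, using a two-point inequality like (6) below.

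The main new step is the borderline case of two variables. There the critical values are known to form a null set (Ferry (1976); Bates (1993)), the entropy bound of Yomdin (1983) gives no further restriction, and we know of no earlier characterization. The answer (4) is the majorizing measure condition by which Paszkiewicz (2010) and Bednorz (2013) characterized the coefficients of almost everywhere convergent orthogonal series. We do not use their theorem.

Section 2 fixes the tools. Section 3 connects rates, eigenvalues and critical values. Section 4 gives the classification and examples, and Section 5 draws conclusions. The proofs about critical values are in the Appendix.

## 2. Preliminaries

We write $|A|$ for the Lebesgue measure of $A\subset\mathbb R$, and $A_\delta$ for its closed $\delta$-neighborhood. The *gaps* of a compact set $E\subset\mathbb R$ are the bounded components of its complement. The closed unit ball is $\overline B$.

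### 2.1. Nonsmooth analysis and the distance function

The following facts are standard (Aubin & Cellina (1984); Clarke (1983)).

- From each initial point, (2) has a unique locally absolutely continuous solution on $[0,\infty)$, called a *state*.
- Outside $\Omega$, the function $d_\Omega$ is differentiable and $\|\nabla d_\Omega\|=1$.
- For $x\in\Omega$ we have $\partial d_\Omega(x)=N_\Omega(x)\cap\overline B$, where $N_\Omega$ is the normal cone.
- If $V$ is finite and convex, then along a state, for a.e. $t$, we have $\frac d{dt}V(x(t))=\langle\zeta,\dot x(t)\rangle$ for every $\zeta\in\partial V(x(t))$.

### 2.2. Eigenvalues on a cone

**Definition 2.1.** Let $Q$ be symmetric and let $K$ be a closed convex cone. The *spectrum* $\Sigma(Q,K)$ is the set of $\mu\in\mathbb R$ that have an eigenvector $v\in K\setminus\{0\}$, meaning that

$$\langle Qv-\mu v,v\rangle=0,\qquad\langle Qv-\mu v,y\rangle\ge0\quad\text{for all }y\in K.\tag{5}$$

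**Lemma 2.1.** *(i) $\Sigma(Q,K)$ is compact, and $\Sigma(aQ+cI,K)=a\Sigma(Q,K)+c$ for $a>0$.*

*(ii) $\Sigma(Q_1\oplus Q_2,K_1\times K_2)=\Sigma(Q_1,K_1)\cup\Sigma(Q_2,K_2)$.*

*(iii) If $v,v'$ are unit eigenvectors for $\mu,\mu'$, then*

$$|\mu-\mu'|\le2\|Q\|\,\|v-v'\|^2.\tag{6}$$

PROOF. Part (i) follows from (5) and the compactness of the unit sphere.

For (ii), let $(v_1,v_2)$ be an eigenvector. The numbers $\langle Q_iv_i-\mu v_i,v_i\rangle$ are nonnegative and have sum zero, so each nonzero $v_i$ is an eigenvector. Conversely, an eigenvector of one factor can be extended by zero.

For (iii), (5) gives

$$\langle(Q-\mu I)(v'-v),v'-v\rangle=\mu'-\mu-2\langle Qv-\mu v,v'\rangle\le\mu'-\mu.$$

Since $\|Q-\mu I\|\le2\|Q\|$, this bounds $\mu-\mu'$ from above. Now exchange the two eigenvalues. ∎

### 2.3. Critical values and size conditions

A function is $C^{1,1}$ if its gradient is Lipschitz. We put $\operatorname{CV}(h)=\{h(u):\nabla h(u)=0\}$.

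**Definition 2.2.** Let $E\subset\mathbb R$ be compact and let $p\ge1$.

(1) A *$p$-spreading* of $E$ is a bounded map $\xi:E\to\mathbb R^p$ such that $\|\xi(\mu)-\xi(\mu')\|^2\ge|\mu-\mu'|$ for all $\mu,\mu'\in E$.

(2) Condition $(C_1)$ means that $|E|=0$ and $\sum_G|G|^{1/2}<\infty$, where $G$ runs over the gaps of $E$. Condition $(C_2)$ means that (4) holds for some Borel probability measure $\nu$ on $E$. For $p\ge3$, condition $(C_p)$ is always satisfied.

We also need a result on power diagrams.

**Lemma 2.2.** (Aurenhammer et al. (1998)) *Let $\xi_1,\dots,\xi_N\in\mathbb R^2$ be distinct, and let $m_1,\dots,m_N>0$ have sum $1$. There are real numbers $c_i$ such that each convex polygon*

$$P_i=\{z\in[0,1]^2:\langle\xi_i,z\rangle+c_i\ge\langle\xi_j,z\rangle+c_j\text{ for all }j\}$$

*has area $m_i$.*

## 3. The neural network model and its rates

**Theorem 3.1.** *For program (1), let $K$ be the closure of $\bigcup_{s>0}s\Omega$. Each state of (2) either reaches $0$ in finite time or has a rate (3), and*

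$$\mathcal R(Q,\Omega)\subset\Sigma(Q,K).$$

*Equality holds if $\Omega=K\cap\overline B$.*

PROOF. Write $\dot x=-Qx-\eta$ with $\eta\in\lambda\partial d_\Omega(x)$, and let $q_0>0$ be the least eigenvalue of $Q$. Since $0\in\Omega$, we have $\langle\eta,x\rangle\ge0$. Hence $\|x(t)\|\le e^{-q_0t}\|x(0)\|$.

For large $t$ we therefore have $\|Qx\|\le\lambda/2$, and then $\frac d{dt}d_\Omega(x)\le-\lambda/2$ at a.e. time at which $x\notin\Omega$. So the state stays in $\Omega$ from some time $t_0$ on. For a.e. $t>t_0$ we have $\eta\in N_\Omega(x)$, and the chain rule gives $\langle\eta,\dot x\rangle=0$. Thus $\langle Qx,\dot x\rangle=-\|\dot x\|^2$.

Suppose that $x$ never vanishes, and put

$$v=\frac{x}{\|x\|},\qquad R=\langle Qv,v\rangle,\qquad\rho=-\frac d{dt}\log\|x\|.$$

Then $\rho\ge R\ge q_0$ and $\dot x/\|x\|=\dot v-\rho v$. For a.e. $t>t_0$,

$$\tfrac12\dot R=-\frac{\|\dot x\|^2}{\|x\|^2}+\rho R=-\|\dot v\|^2-\rho(\rho-R).$$

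It follows that $R$ decreases to a limit $\mu$ and that $\int_{t_0}^\infty(\|\dot v\|^2+\rho-R)\,dt<\infty$. This proves (3).

Choose times $t_j\to\infty$ at which the preceding identities hold, and along which $\dot v\to0$, $\rho\to\mu$ and $v\to v_*\in K$. Along these times,

$$\eta/\|x\|=\rho v-\dot v-Qv\longrightarrow\mu v_*-Qv_*.$$

For $y\in\Omega$, passing to the limit in $\langle\eta/\|x\|,y-x\rangle\le0$ gives $\langle Qv_*-\mu v_*,y\rangle\ge0$. Also $\mu=\langle Qv_*,v_*\rangle$. Hence $\mu\in\Sigma(Q,K)$.

Finally, let $\Omega=K\cap\overline B$, and let $v$ be a unit eigenvector for $\mu$. For small $\varepsilon>0$, the curve $x(t)=\varepsilon e^{-\mu t}v$ lies in $\Omega$. By (5), the vector $\mu x-Qx$ belongs to $N_\Omega(x)$, and its norm is at most $\lambda$. So $x$ is a state with rate $\mu$. ∎

**Remark 1.** If $\Omega$ is subanalytic, the rate set is finite. Indeed, the pairs $(\mu,v)$ that satisfy (5) with $\|v\|=1$ then form a compact subanalytic set. An infinite spectrum would contain an interval on which $v$ can be chosen as a $C^1$ function of $\mu$, contrary to (6).

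For every $\Omega$, strong convexity gives $f+\lambda d_\Omega$ the Łojasiewicz inequality with exponent $1/2$. So that inequality holds in all the examples below.

The next two lemmas explain why the relevant number of variables is $n-2$.

**Lemma 3.1.** *If $n\ge3$, every spectrum $\Sigma(Q,K)$ in $\mathbb R^n$ has an $(n-2)$-spreading.*

PROOF. We first show that the unit vectors in the boundary of $K$ lie in a Lipschitz image of the sphere $S^{n-2}$. This is clear if $K=\mathbb R^n$ or if $K$ lies in a hyperplane.

Otherwise, choose a unit vector $e$ in the interior of $K$. The function $\varphi(y)=\min\{z:y+ze\in K\}$ is finite and sublinear on $e^\perp$, hence Lipschitz. Its graph is the boundary of $K$. So the map $y\mapsto(y+\varphi(y)e)/\|y+\varphi(y)e\|$ on the unit sphere of $e^\perp$ has the required property.

By spherical coordinates, these unit vectors lie in the image of an $L$-Lipschitz map $\Psi$ on $[0,1]^{n-2}$. An eigenvector in the interior of $K$ satisfies $Qv=\mu v$. Hence, with at most $n$ exceptions, each $\mu\in\Sigma(Q,K)$ has a unit eigenvector of the form $\Psi(u_\mu)$.

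Put $\xi(\mu)=L\sqrt{2\|Q\|}\,u_\mu$. By (6), this spreads the nonexceptional values. Place the exceptional values at distance at least $\sqrt{2\|Q\|}$ from these points and from each other. ∎

**Lemma 3.2.** *Let $p\ge1$. Suppose that $h:\mathbb R^p\to\mathbb R$ has an $L$-Lipschitz gradient and equals a constant $e_*$ outside $D\overline B$, where $D>0$. Then there are a symmetric matrix $Q$ and a closed convex cone $K\subset\mathbb R^{p+2}$ with*

$$\Sigma(Q,K)=\operatorname{CV}(h).$$

*The ordinary eigenvalues of $Q$ are $e_*\pm c_0$, where $c_0>0$ depends only on $p,L,D$.*

PROOF. Write points of $\mathbb R^{p+2}$ as $(y,z)$, with $y=(y_0,y')\in\mathbb R\times\mathbb R^p$. For $y\ne0$, put $H(y)=h(2Dy'/y_0)-e_*$ if $y_0>0$, and $H(y)=0$ otherwise.

The function $H$ is homogeneous of degree zero and vanishes outside the cone $Z=\{\|y'\|\le y_0/2\}$. Its $C^{1,1}$ norm on $\{1/2\le\|y\|\le2\}$ is bounded in terms of $p,L,D$. For large $c_0$ define

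$$\gamma(y)=\sqrt{\frac{c_0+H(y)}{c_0-H(y)}},\qquad\varphi(y)=\|y\|\gamma(y),\qquad\varphi(0)=0.$$

Almost everywhere, the Hessians of $\varphi$ and of $\|y\|$ both annihilate $y$, and they differ by $O(1/(c_0\|y\|))$. On $y^\perp$, the second Hessian is $\|y\|^{-1}I$. Fix $c_0$ so large that $\gamma\le3/2$ and $\nabla^2\varphi$ is positive semidefinite a.e. Then $\varphi$ is convex on each line that misses the origin, and by continuity it is convex. Note that $\varphi(y)\le\frac{3\sqrt5}4y_0<2y_0$ on $Z\setminus\{0\}$.

Set

$$K=\{(y,z):\varphi(y)\le z\le2y_0\},\qquad P(y,z)=(0,z).$$

Both inequalities are strict at $y=(1,0)$, $z=7/4$.

Let $v=(y,z)$ be an eigenvector of $P$ on $K$, with eigenvalue $\tau$. Then $y_0,z>0$ and $\tau=z^2/(\|y\|^2+z^2)\in(0,1)$. The point $v$ minimizes $\langle Pv-\tau v,\cdot\rangle$ over $K$. So there are Karush–Kuhn–Tucker multipliers $\alpha,\beta\ge0$ for the two inequalities with

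$$\tau y=\alpha\nabla\varphi(y)-2\beta\,(1,0),\qquad(1-\tau)z=\alpha-\beta.\tag{7}$$

The second equation forces $\alpha>0$. Hence $z=\varphi(y)$ and

$$\tau=\frac{\gamma(y)^2}{1+\gamma(y)^2}=\frac{c_0+H(y)}{2c_0}.\tag{8}$$

If $\beta=0$, then $\nabla\varphi(y)$ is parallel to $y$. Since $\nabla\gamma(y)\perp y$, this gives $\nabla H(y)=0$. If $\beta>0$, then $\varphi(y)=2y_0$, so $y\notin Z$ and again $\nabla H(y)=0$. In both cases $e_*+H(y)\in\operatorname{CV}(h)$.

Conversely, each critical value of $h$ is attained at a critical point $u\in D\overline B$. Take $y=(1,u/(2D))\in Z$ and $z=\varphi(y)$. Then $(y,z)\in K$, and (7) holds with $\tau$ given by (8), $\beta=0$ and $\alpha=(1-\tau)z$. So $(y,z)$ is an eigenvector for $\tau$.

By Lemma 2.1(i), the matrix $Q=(e_*-c_0)I+2c_0P$ has the required spectrum. ∎

## 4. Classification of the rate sets and examples

**Theorem 4.1.** *Let $n\ge3$, and let $E\subset\mathbb R$ be nonempty and compact. The following are equivalent.*

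*(a) Some translate of $E$ lies in the closure of the rate set of a program (1) in $\mathbb R^n$.*

*(b) For every sufficiently large $c$, the set $E+c$ is the rate set of a program (1) in $\mathbb R^n$.*

*(c) $E=\Sigma(Q,K)$ for a symmetric $n\times n$ matrix $Q$ and a closed convex cone $K\subset\mathbb R^n$.*

*(d) $E$ satisfies $(C_{n-2})$.*

The proof depends on the following theorem, which is proved in Appendices 6.1–6.3.

**Theorem 4.2.** *Let $p\ge1$, and let $E\subset\mathbb R$ be nonempty and compact. The following are equivalent.*

*(i) $E$ has a $p$-spreading.*

*(ii) $E=\operatorname{CV}(h)$ for a $C^{1,1}$ function $h$ on $\mathbb R^p$ that is constant outside a bounded set.*

*(iii) $E$ satisfies $(C_p)$.*

*If $p\ge3$ and $E\subset(0,1)$, then $h$ can be chosen with a $4$-Lipschitz gradient and constant outside $[-11,11]^p$.*

PROOF OF THEOREM 4.1. Assume (a). By Theorem 3.1 and the compactness of spectra, a translate of $E$ lies in a spectrum. Lemma 3.1 gives an $(n-2)$-spreading of $E$, and Theorem 4.2 gives (d).

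Theorem 4.2 and Lemma 3.2 show that (d) implies (c).

If (c) holds, then $Q+cI$ is positive definite for large $c$. Theorem 3.1 gives $\mathcal R(Q+cI,K\cap\overline B)=E+c$, which is (b). Clearly (b) implies (a). ∎

### 4.1. Programs in three, four and five variables

Condition (4) has the following more explicit consequences. They are proved in Appendix 6.4.

**Corollary 4.1.** *(1) The rate set $\mathcal R$ of a program (1) in $\mathbb R^4$ satisfies*

$$|\mathcal R_\delta|=o\big((\log(1/\delta))^{-2}\big)\qquad(\delta\to0).$$

*(2) Let $E$ be nonempty and compact, with $|E_\delta|=O\big((\log(1/\delta))^{-\alpha}\big)$ for some $\alpha>2$. Then a translate of $E$ is a rate set in $\mathbb R^4$.*

The squared logarithm is the counterpart of the Rademacher–Menshov factor for orthogonal series. In the examples, a set *occurs* if one of its translates is a rate set.

**Example 1.** The middle-third Cantor set does not occur in $\mathbb R^3$, since $\sum_k2^{k-1}3^{-k/2}=\infty$. It occurs in $\mathbb R^4$ by Corollary 4.1(2).

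**Example 2.** A nondegenerate compact interval occurs in $\mathbb R^5$ and not in $\mathbb R^4$.

**Example 3.** For $\alpha>0$, consider the countable set

$$E=\{0\}\cup\{(\log k)^{-\alpha}:k\ge3\}.$$

Then $|E_\delta|$ is of order $(\log(1/\delta))^{-\alpha}$. For the upper bound, cover the points with $k\le\delta^{-1/2}$ separately and the rest by one interval. For the lower bound, note that consecutive points with $k\ge1/\delta$ are less than $\delta$ apart when $\delta$ is small.

Hence $E$ occurs in $\mathbb R^4$ if and only if $\alpha>2$. Thus a single convergent sequence of rates can already require five variables.

### 4.2. Rate sets without translation

The translation in Theorem 4.1 cannot be dropped, because positive definiteness limits how much of a wide range the rates can fill.

**Theorem 4.3.** *(1) The rate set $\mathcal R$ of every program (1) in $\mathbb R^n$ satisfies $\int_{\overline{\mathcal R}}d\mu/\mu\le6n$.*

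*(2) There is an absolute constant $\kappa_0>1$ such that, for $a>0$ and each integer $k\ge1$, every nonempty compact subset of $[a,\kappa_0^ka]$ is a rate set in $\mathbb R^{5k}$.*

*(3) For $\kappa>1$, the least dimension in which $[1,\kappa]$ is a rate set lies between $\max\{5,\frac16\log\kappa\}$ and $5\lceil\log\kappa/\log\kappa_0\rceil$.*

PROOF. (1) It suffices to treat a nonempty spectrum $\Sigma=\Sigma(Q,K)$ with $Q$ positive definite. Fix $\delta>0$. Let $\mu_1=\min\Sigma$, and let $\mu_{i+1}$ be the least element of $\Sigma$ that is at least $e^\delta\mu_i$. If this produces $N$ values, then $\int_\Sigma d\mu/\mu\le N\delta$.

Let $v_i$ be unit eigenvectors and put $g_{ij}=\langle v_i,v_j\rangle$. For $i\le j$, (5) and the Cauchy–Schwarz inequality give

$$\mu_jg_{ij}\le\langle Qv_j,v_i\rangle\le\sqrt{\mu_i\mu_j}.$$

So $g_{ij}\le e^{-\delta|i-j|/2}$.

We now use the usual degree-two argument for spherical codes. The Gram matrix has trace $N$ and rank at most $n$, so $\sum g_{ij}^2\ge N^2/n$. Also $\sum g_{ij}\ge0$. The function $g+g^2$ is nonpositive on $[-1,0]$ and increasing on $[0,1]$. Therefore

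$$\frac{N^2}n\le\sum_{i,j}(g_{ij}+g_{ij}^2)\le N\sum_{l\in\mathbb Z}\big(e^{-\delta|l|/2}+e^{-\delta|l|}\big)\le N\Big(2+\frac6\delta\Big).$$

Hence $N\delta\le n(6+2\delta)$. Let $\delta\to0$.

(2) Apply the last statement of Theorem 4.2, with $p=3$, and then Lemma 3.2. Every nonempty compact $E\subset[1/4,3/4]$ is a spectrum in $\mathbb R^5$ of a matrix with eigenvalues $e_*\pm c_0$, where $e_*\in E$ and $c_0$ is absolute. Adding $c_0I$ makes the matrix positive definite.

Put $\kappa_0=(c_0+3/4)/(c_0+1/4)$. By scaling, every nonempty compact subset of any interval $[a,\kappa_0a]$ is a spectrum of a positive definite matrix in $\mathbb R^5$. A nonempty compact subset of $[a,\kappa_0^ka]$ is a union of $k$ such sets, with repetitions allowed. Apply Lemma 2.1(ii) and Theorem 3.1.

(3) By Lemma 2.1(ii), a rate set in dimension at most four lies in a rate set in dimension four, so it is null by Corollary 4.1. The other bounds follow from (1) and (2). ∎

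## 5. Conclusions

For program (1), the exponential estimate of Qin et al. can be improved to an exact rate for every state that does not stop, with no regularity assumption on the convex constraint. The number of rates is finite for subanalytic constraints. For general constraints, Theorem 4.1 gives the exact restrictions on the rate set up to translation, and these disappear in dimension five.

The rate set counts all initial points, and we make no claim about how many of them produce a given rate. Programs with a nonzero objective gradient at the solution are not treated here.

## 6. Appendix

The three conditions of Theorem 4.2 are invariant under increasing affine maps of $\mathbb R$. For (4), this uses that the integrand is nonincreasing in $r$. We therefore assume $E\subset(0,1)$.

For every $p$, (ii) implies (i). Indeed, choose one critical point for each critical value, all in a bounded set. If $\nabla h$ is $L$-Lipschitz, then $|h(u)-h(u')|\le\frac L2\|u-u'\|^2$ at these points. A dilation gives a spreading.

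### 6.1. Staircases

A *staircase of size $D$* for a compact set $E$ is a function $h:\mathbb R^p\to\mathbb R$ with the following properties:

- $\nabla h$ is $4$-Lipschitz, and $h$ is constant outside $[-D,D]^p$;
- $E\subset\operatorname{CV}(h)$;
- $\|\nabla h(u)\|^2\ge8\,d_E(h(u))$ for all $u$.

The last two properties imply $\operatorname{CV}(h)=E$.

**Lemma 6.1.** *If every nonempty finite subset of $E$ has a staircase of size $D$, then so does $E$.*

PROOF. Take increasing finite sets $F_j$ whose union is dense in $E$, with staircases $h_j$. The constant value of $h_j$ outside the cube lies in $E$. By the Arzelà–Ascoli theorem, a subsequence converges in $C^1$ to a function $h$. The first and third properties pass to the limit, since $d_{F_j}\ge d_E$.

Each point of $F_j$ is the value of $h_j$ at a critical point in $[-D,D]^p$. Taking limits of such points gives the second property. ∎

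We build staircases from bumps. Let $\psi(s)$ equal $1-2s^2$ on $[0,\frac12]$, $2(1-s)^2$ on $[\frac12,1]$, and $0$ for $s\ge1$. For a nonempty compact convex set $T$ and $a\ne0$, put

$$w=\sqrt{|a|},\qquad b_{T,a}(u)=a\,\psi(d_T(u)/w).$$

We also put $b_{T,0}=0$. The bump equals $a$ on $T$ and vanishes where $d_T\ge w$. Its gradient vanishes off the *collar* $\{0<d_T<w\}$.

Let $\pi_T$ be the projection onto $T$. Then

$$\nabla b_{T,a}(u)=-4\operatorname{sgn}(a)\,G(u-\pi_Tu),\qquad G(z)=\big(\min\{\|z\|,w-\|z\|\}\big)_+\frac z{\|z\|},$$

with $G(0)=0$. Both $G$ and $I-\pi_T$ are $1$-Lipschitz, so this gradient is $4$-Lipschitz. Direct substitution gives

$$\|\nabla b_{T,a}\|^2=8\,d_{\{0,a\}}(b_{T,a}).\tag{9}$$

A finite sum of bumps with disjoint collars also has a $4$-Lipschitz gradient, because at almost every point at most one of the Hessians is nonzero.

**Lemma 6.2.** *Let $F$ be finite, and let $q:[0,1)\to F$ be nondecreasing and onto. Let $J_k(t)$ be the interval $[i2^{-pk},(i+1)2^{-pk})$ that contains $t$, and put $\omega(J)=(\max_Jq-\min_Jq)^{1/2}$. Suppose that for each $e\in F$ there is an interior point $t_e$ of $q^{-1}(e)$ with*

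$$\sum_{k\ge0}2^k\omega(J_k(t_e))\le A.\tag{10}$$

*Then $F$ has a staircase of size $2A+1$ on $\mathbb R^p$.*

PROOF. For each $e$, take the intervals $J_k(t_e)$ up to and including the first one on which $q$ is constant. These form a finite tree with root $J_0=[0,1)$, in which each node has at most $2^p$ children. Choose a value $e_J\in q(J)$ for each node $J$.

We assign to each node a closed cube $T_J$ with half-side $\rho_J$. The root receives $[-D,D]^p$, where $D=2A+1$. If $J$ is not a leaf, divide $T_J$ into $2^p$ equal subcubes and give different subcubes to different children. Shrink each about its center to half-side $\rho_J/2-\omega(J)$.

Along a branch $J_0\supset J_1\supset\cdots$ we have

$$2^k\rho_{J_k}=D-2\sum_{j<k}2^j\omega(J_j)\ge1,$$

so all these cubes exist. Writing $J^-$ for the parent of $J$, define

$$h=e_{J_0}+\sum_{J\ne J_0}b_{T_J,\;e_J-e_{J^-}}.$$

Since $|e_J-e_{J^-}|^{1/2}\le\omega(J^-)$, the bump of $J$ vanishes outside the open subcube given to $J$. Hence the collars are disjoint.

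On the collar of $J$, the function $h$ equals $e_{J^-}$ plus the bump of $J$, so (9) gives the required gradient inequality. Off all collars, the sum telescopes to one of the values $e_J$. On the cube of the leaf that contains $t_e$, we have $h\equiv e$. So $h$ is a staircase. ∎

### 6.2. The proof of Theorem 4.2 for $p\ne2$

*The case $p\ge3$.* Let $F\subset E$ be finite and nonempty. Let $q(t)$ be the point of $F$ nearest to $t$, taking the larger one in a tie, and let $t_e=e$. Then $|q(s)-e|\le2|s-e|$, so $\omega(J_k(e))^2\le2\cdot2^{-pk}$.

The sum in (10) is at most $\sqrt2\sum_k2^{-k/2}<5$. Lemmas 6.2 and 6.1 give a staircase of size $11$ for $E$. Thus (ii), and hence (i), always holds.

*The case $p=1$.* Suppose that $\xi$ is a $1$-spreading whose image has diameter $D$, and let $e_1<\dots<e_N$ lie in $E$. Give the pair $\{e_i,e_j\}$ the weight $|e_i-e_j|^{1/2}$.

Visiting the points in the order of their images under $\xi$ gives a spanning path of weight at most $D$. The increasing path is a minimum spanning tree, since each of its edges is the unique lightest edge across the corresponding cut. Hence

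$$\sum_{i<N}\sqrt{e_{i+1}-e_i}\le D.\tag{11}$$

Applying (11) to endpoints of gaps gives $\sum_G|G|^{1/2}\le D$. Applying it to a maximal $\delta$-separated subset gives $|E|\le2\delta(1+D\delta^{-1/2})$, so $|E|=0$. This proves (iii).

Conversely, assume (iii). Each difference $e_{i+1}-e_i$ is then a sum of gap lengths, so (11) holds with $D=\sum_G|G|^{1/2}$. Put $r_i=\sum_{i<j<N}\sqrt{e_{j+1}-e_j}$. The function

$$e_1+\sum_{i<N}b_{[-r_i,r_i],\;e_{i+1}-e_i}$$

has disjoint collars and is a staircase of size $D$ for $\{e_1,\dots,e_N\}$. Lemma 6.1 gives (ii). ∎

### 6.3. The proof of Theorem 4.2 for $p=2$

For a probability measure $m$ on $E$, define

$$S_\ell(m)=\int_{\mathbb R}\sqrt{m([c,c+\ell])}\,dc,\qquad S(m)=\int_0^1S_\ell(m)\,\ell^{-3/2}\,d\ell.$$

Consider the condition

$$B:=\sup\{S(m):m\text{ is a finitely supported probability measure on }E\}<\infty.\tag{12}$$

We show that each of (i) and (iii) implies (12), and that (12) implies both (ii) and (iii). The passage between an averaged condition such as (12) and a uniform one such as (4) is familiar from the theory of majorizing measures (see Bednorz (2013)). We give a direct proof that also supplies the construction.

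We shall use the following identity. If $I=[c,c+\ell]$ and $\Delta=|e-e'|\le1$, then $\int_{\mathbb R}|1_I(e)-1_I(e')|\,dc=2\min\{\ell,\Delta\}$. Consequently,

$$4\sqrt\Delta\le\int_0^1\!\int_{\mathbb R}|1_I(e)-1_I(e')|\,dc\,\frac{d\ell}{\ell^{3/2}}\le8\sqrt\Delta.\tag{13}$$

**Step 1: (i) implies (12).** Let $\xi$ be a $2$-spreading with $\|\xi\|\le D$. Let $m$ have atoms $e_i$ of masses $m_i>0$, and put $\xi_i=\xi(e_i)$. Take the polygons $P_i$ of Lemma 2.2.

Let $L_{ij}$ be the length of $P_i\cap P_j$, and let $L_i$ be the length of the part of $P_i$ on the boundary of the square. Thus $\sum_iL_i=4$.

On an edge shared with $P_j$, the outer unit normal $\mathbf n$ of $P_i$ is $(\xi_j-\xi_i)/\|\xi_j-\xi_i\|$. Sum the identities $\int_{\partial P_i}\langle\xi_i,\mathbf n\rangle=0$ over $i$. Each shared edge contributes $-L_{ij}\|\xi_i-\xi_j\|$, and the boundary of the square contributes at most $4D$. Therefore

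$$\sum_{i<j}L_{ij}|e_i-e_j|^{1/2}\le\sum_{i<j}L_{ij}\|\xi_i-\xi_j\|\le4D.\tag{14}$$

For an interval $I$, the union of the polygons $P_i$ with $e_i\in I$ has area $m(I)$. The isoperimetric inequality gives

$$2\sqrt{\pi m(I)}\le\sum_{i<j}L_{ij}|1_I(e_i)-1_I(e_j)|+\sum_iL_i1_I(e_i).$$

Take $I=[c,c+\ell]$ and integrate against $\ell^{-3/2}\,dc\,d\ell$ over $c\in\mathbb R$ and $0<\ell<1$. By (13) and (14),

$$2\sqrt\pi\,S(m)\le32D+8.$$

**Step 2: (iii) implies (12).** Let $M$ be the supremum in (4). For any probability measure $m$ on $E$, put

$$U_\ell(m)=\int\nu([\mu-\ell,\mu+\ell])^{-1/2}\,dm(\mu).$$

The substitution $\ell=r^2$ gives $\int_0^1U_\ell(m)\ell^{-1/2}\,d\ell\le2M$.

Let $I=[c,c+\ell]$ and $\tilde I=[c-\ell,c+2\ell]$. If $\mu\in I\cap E$, then $\nu(\tilde I)\ge\nu([\mu-\ell,\mu+\ell])>0$. By the Cauchy–Schwarz inequality and Fubini's theorem,

$$S_\ell(m)^2\le\int_{\{c:\,m(I)>0\}}\frac{m(I)}{\sqrt{\nu(\tilde I)}}\,dc\;\int_{\mathbb R}\sqrt{\nu(\tilde I)}\,dc\le\ell U_\ell(m)\cdot3S_\ell(\nu).$$

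Since $0<S_\ell(\nu)<\infty$, the choice $m=\nu$ gives $S_\ell(\nu)\le3\ell U_\ell(\nu)$. Substituting this back, we obtain

$$S_\ell(m)\le\tfrac32\ell\,\big(U_\ell(m)+U_\ell(\nu)\big).$$

Hence $S(m)\le6M$.

**Step 3: choosing balanced weights.** Assume (12), and let $F=\{e_1<\dots<e_N\}\subset E$. For a probability vector $m$ on $F$, put $s_0=0$ and $s_i=m_1+\dots+m_i$.

Define a nondecreasing function $q:\mathbb R\to F$ by $q=e_i$ on $[s_{i-1},s_i)$, with $q=e_1$ on $(-\infty,0)$ and $q=e_N$ on $[1,\infty)$. Put

$$W(t)=\int_{\mathbb R}\frac{|q(s)-q(t)|^{1/2}}{|s-t|^{3/2}}\,ds,\qquad\Phi_i(m)=\int_{s_{i-1}}^{s_i}W(t)\,dt.$$

For every bounded interval $V$,

$$\int_V\int_{\mathbb R\setminus V}|s-t|^{-3/2}\,ds\,dt=8\sqrt{|V|}.\tag{15}$$

Thus the points $s\notin[0,1]$ contribute at most $8$ to $\int_0^1W$.

For $s,t\in[0,1)$, apply the lower bound in (13) to $q(s)$ and $q(t)$. The set $q^{-1}(I)\cap[0,1)$ is an interval of length $m(I)$, so (15) gives

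$$\int_0^1\!\int_0^1\frac{|1_I(q(s))-1_I(q(t))|}{|s-t|^{3/2}}\,ds\,dt\le16\sqrt{m(I)}.$$

It follows that

$$\sum_i\Phi_i(m)=\int_0^1W\le4S(m)+8\le4B+8.$$

Each $\Phi_i$ is continuous on the closed probability simplex. Indeed, it is a fixed linear combination of integrals of $|s-t|^{-3/2}$ over products of two intervals with disjoint interiors, at least one of them bounded. For $a\le b\le a'\le b'$, the integral over $[a,b]\times[a',b']$ equals

$$4\big(\sqrt{a'-a}-\sqrt{a'-b}-\sqrt{b'-a}+\sqrt{b'-b}\big).$$

The last two terms are absent if $b'=\infty$, and a left half-line is treated symmetrically.

By Brouwer's theorem, the map

$$m\longmapsto\left(\frac{\Phi_i(m)+1/N}{1+\sum_j\Phi_j(m)}\right)_{i=1}^N$$

has a fixed point $m$. It satisfies $m_i>0$ and $\Phi_i(m)\le(4B+9)m_i$ for every $i$. For this $m$ there are therefore points $t_i\in(s_{i-1},s_i)$ with

$$W(t_i)\le A:=4B+9.\tag{16}$$

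The constant $A$ does not depend on $F$.

**Step 4: (12) implies (ii).** Use the function $q$ and the points $t_i$ of Step 3. Since $J_k(t)\subset[t-4^{-k},t+4^{-k}]$,

$$\omega(J_k(t))\le\sqrt{q(t+4^{-k})-q(t)}+\sqrt{q(t)-q(t-4^{-k})}.$$

Moreover $\int_{4^{-k}}^{4^{1-k}}u^{-3/2}\,du=2^k$. As $q$ is nondecreasing, these two facts give

$$\sum_{k\ge0}2^k\omega(J_k(t))\le W(t).$$

So (16) implies (10). Lemma 6.2 gives a staircase of size $2A+1$ for every nonempty finite $F\subset E$, and Lemma 6.1 gives one for $E$.

**Step 5: (12) implies (iii).** With $m$ and $t_i$ as in Step 3, put $v_i(r)=m([e_i-r^2,e_i+r^2])$. By Fubini's theorem,

$$W(t_i)=\int_0^\infty\int_{\{s:\,|q(s)-e_i|>r^2\}}|s-t_i|^{-3/2}\,ds\,dr.$$

If $v_i(r)<1$, the inner domain contains a half-line that starts within distance $v_i(r)$ of $t_i$. The inner integral is then at least $2v_i(r)^{-1/2}$. Therefore

$$\int_0^1v_i(r)^{-1/2}\,dr\le1+A/2\qquad\text{for every }i.$$

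Apply this to increasing finite sets $F_j$ whose union is dense in $E$. Pass to a subsequence along which the resulting measures $m^{(j)}$ converge weakly to a probability measure $\nu$ on $E$.

Given $\mu\in E$, choose $\mu_j\in F_j$ with $\mu_j\to\mu$. For every $r>0$,

$$\limsup_jm^{(j)}([\mu_j-r^2,\mu_j+r^2])\le\nu([\mu-r^2,\mu+r^2]).$$

By Fatou's lemma, the supremum in (4) is at most $1+A/2$. This completes the proof of Theorem 4.2. ∎

### 6.4. The proof of Corollary 4.1

By Theorem 4.1 and Appendix 6.3, it suffices to compare the stated estimates with (12) for a nonempty compact set $E\subset(0,1)$. In part (1), $E$ is an affine image of the closure of the rate set.

(1) Assume (12). Let $m_\delta$ be uniform on a maximal $\delta$-separated subset of $E$, with $N$ points. Then $|E_\delta|\le4N\delta$. An interval of length $\ell\ge\delta$ has $m_\delta$-mass at most $2\ell/(N\delta)\le8\ell/|E_\delta|$. Since $\int m_\delta([c,c+\ell])\,dc=\ell$, we obtain

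$$S_\ell(m_\delta)\ge\sqrt{\ell|E_\delta|/8}\qquad(\ell\ge\delta).$$

Put $\delta_j=\exp(-2^j)$ and $a_j=4^j|E_{\delta_j}|$. Let $m=\sum_{j=1}^Jw_jm_{\delta_j}$, where $w_j=a_j/(a_1+\dots+a_J)$. Using only the $j$th term of $m$ when $\ell\in[\delta_j,\delta_{j-1}]$, we find

$$B\ge S(m)\ge\sum_{j=1}^J\sqrt{w_ja_j/32}=\sqrt{(a_1+\dots+a_J)/32}.$$

Hence $a_j\to0$. For $\delta_{j+1}\le\delta\le\delta_j$ we have $|E_\delta|(\log(1/\delta))^2\le4a_j$, which proves (1).

(2) If $m([c,c+\ell])>0$, then $c\in E_\ell$. The Cauchy–Schwarz inequality gives $S_\ell(m)\le\sqrt{\ell|E_\ell|}$. Therefore

$$S(m)\le\int_0^1\sqrt{|E_\ell|}\,\frac{d\ell}\ell.$$

This integral is finite when $\alpha>2$, so (12) holds. ∎
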